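# Polynomial-time sparse recovery beyond the sharp restricted isometry bound of ℓ₁-minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $t\ge 4/3$, $\ell_1$-minimization recovers every $s$-sparse signal when $\delta_{\lceil ts\rceil}<\sqrt{(t-1)/t}$, and this constant is sharp for $\ell_1$-minimization. We prove that for every $t>4/3$ it is not the limit of efficient recovery. There is a constant $c_t>0$, independent of the sparsity and of the dimensions, such that a decoder built from at most $5n+1$ convex programs is stable for every real $m\times n$ matrix with $\delta_{\lceil ts\rceil}\le\sqrt{(t-1)/t}+c_t$. In particular, noiseless recovery takes polynomial time when $\delta_{2s}\le 1/\sqrt2+c_2$. For large $s$, this range contains matrices on which both $\ell_1$-minimization and $\ell_{1-2}$-minimization fail. The constant given by the proof is very small, and we do not compute it.

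**Keywords:** Restricted isometry constant, $\ell_{1-2}$-minimization, Polynomial-time decoder, Stable recovery

## 1 Introduction

Compressed sensing seeks a sparse or nearly sparse vector $x\in\mathbb R^n$ from data $y$ with $\|y-Ax\|_2\le\epsilon$, where $A\in\mathbb R^{m\times n}$. Finding the sparsest feasible vector is NP-hard in general. The standard substitute is

$$\min_z\ \|z\|_1\quad\text{subject to}\quad\|y-Az\|_2\le\epsilon. \tag{1}$$

Nonconvex models were introduced for the cases in which (1) fails. A prominent one is $\ell_{1-2}$-minimization [12]:

$$\min_z\ \|z\|_1-\|z\|_2\quad\text{subject to}\quad\|y-Az\|_2\le\epsilon. \tag{2}$$

Xie, Liang, Zhang and Xie [11] gave two stability conditions for (2) in terms of the cumulative coherence $\mu_1$. Both imply Tropp's condition $\mu_1(s-1)+\mu_1(s)<1$, under which (1) already recovers all $s$-sparse vectors [10]. No decoder can improve the constant in Tropp's condition, because the $2s$ vertices of a regular simplex attain equality and are linearly dependent.

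The restricted isometry constants, which satisfy $\delta_k\le\mu_1(k-1)$ for normalized columns, leave more room. Every $s$-sparse vector is determined by its measurements once $\delta_{2s}<1$. Cai and Zhang [2] proved that (1) succeeds when $\delta_{\lceil ts\rceil}<\sqrt{(t-1)/t}$ and $t\ge4/3$, and that this constant cannot be raised. For $t=2$ the constant is $1/\sqrt2$, and the counterexamples go back to Davies and Gribonval [5]. For $t<4/3$ the sharp constant is $t/(4-t)$ [13]. This leads to a precise form of the question behind the nonconvex models: *can an efficient method tolerate a larger restricted isometry constant than $\ell_1$-minimization?*

Earlier improvements on (1) do not answer it.

- The global minimizer of $\ell_p$, $p<1$, tolerates larger constants [14], but computing it is NP-hard in general [7].
- Weighted $\ell_1$-minimization gains when prior information on the support is given [6].
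- Two-step reweighting gains for Gaussian matrices and suitable random signals [8].
- Tran and Webster [9] showed that (2) can succeed in the boundary case of the null space property. However, (2) cannot gain a fixed amount in the restricted isometry constant (Theorem 4 below).

From the other side, Çivril [4] asked for complexity barriers expressed through the restricted isometry constant.

In this paper we answer the question affirmatively for every $t>4/3$. Thus any such barrier lies strictly above the Cai–Zhang bound. To our knowledge, no polynomial-time decoder was known to pass this bound by an amount independent of $s$. The restriction $t>4/3$ is necessary.

Our decoder uses objectives of the form $\|z\|_1-\langle w,z\rangle$, as does the difference-of-convex algorithm for (2) [12]. As in [8], it learns from a failed solution of (1). The new ingredient is a rigidity property: near the Cai–Zhang bound, all possible errors of (1) for a given signal point in almost the same direction. A vector correlated with that direction can be read either from the failed solution or from a singular vector of a submatrix of $A$. A small linear term then removes all these errors at once.

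Section 2 collects the tools, Section 3 gives the decoder and the main results, and Section 4 concludes.

**Notations.** The columns of $A$ are $A_j$, and the coordinate vectors are $e_j$. For $T\subset[n]=\{1,\dots,n\}$, the vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. We write $\sigma_s(v)_1$ for the $\ell_1$-distance from $v$ to the $s$-sparse vectors, $u_+=\max(u,0)$, and

$$N(v)=\|v\|_2+\|v\|_1/\sqrt s.$$

The sign function acts entrywise, with $\operatorname{sgn}0=0$.

## 2 Preliminary

**Definition 1** ([3]). The restricted isometry constant $\delta_k$ of $A$ is the least number such that $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta_k\|v\|_2^2$ for all $k$-sparse $v$.

Until Theorem 4, we fix $t>4/3$, let $k=\lceil ts\rceil\le n$, and put

$$\delta=\sqrt{\frac{t-1}{t}},\quad a=1-\delta,\quad b=1+\delta,\quad\theta=\frac1{t-1}=\frac{ab}{\delta^2},\quad K=\frac{\delta\theta}{2}=\frac{ab}{2\delta}.$$

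Thus $1/2<\delta<1$ and $\theta<3$. We assume

$$\delta_k\le\delta+c,\qquad 0<c\le a/2. \tag{3}$$

The letter $C$ denotes positive constants that depend only on $t$ and may change from line to line. Several small parameters will be fixed in turn as functions of $t$, with $c$ fixed last. A constant $C$ never depends on a parameter that has not yet been fixed.

By (3),

$$\alpha_j:=\|A_j\|_2^2\in[a-c,\,b+c]\subset[a/2,\,2],\qquad \gamma_j:=\theta\Big(1-\frac1{\alpha_j}\Big)\in\Big[-\frac{2\theta}a,\,\frac\theta2\Big].$$

Splitting $v$ into blocks of size $s$ in order of decreasing magnitude gives the standard bound

$$\|Av\|_2\le\sqrt2\,N(v). \tag{4}$$

The first three lemmas are variants of known estimates [1, 2]. We prove them in the form we need.

**Lemma 1.** *If $k\le\ell\le n$, then $\delta_\ell\le(2\ell/k-1)\delta_k$.*

**Proof.** Let $E=A^TA-I$, and let $v$ be a unit vector supported in a set of size $\ell$. Put $D=\sum_iE_{ii}v_i^2$ and $F=\sum_{i\ne j}E_{ij}v_iv_j$. Average Definition 1 over the restrictions of $v$ to the $k$-subsets of this set, and then over the vectors $v_ie_i-v_je_j$ with $i\ne j$ in the set. Since $k\ge2$, this gives

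$$\Big|D+\frac{k-1}{\ell-1}F\Big|\le\delta_k,\qquad\Big|D-\frac F{\ell-1}\Big|\le\delta_k.$$

Hence $|F|/(\ell-1)\le2\delta_k/k$, and $|D+F|\le\delta_k+2(\ell-k)\delta_k/k$. □

**Lemma 2.** *For every $h\in\mathbb R^n$ and every set $S$ of size $s$,*

$$\|h_S\|_2\le(1+Cc)\frac{\|h_{S^c}\|_1}{\sqrt s}+C\|Ah\|_2, \tag{5}$$

$$N(h)\le C\Big(\frac{\|h_{S^c}\|_1}{\sqrt s}+\|Ah\|_2\Big). \tag{6}$$

**Proof.** Put $L=\|h_{S^c}\|_1/(k-s)$ and $W=L\sqrt{k-s}$. Let

$$\Lambda=S\cup\{j:|h_j|>L\},\qquad \ell=k-|\Lambda|\ge0,\qquad u=h_\Lambda,\qquad w=h-u.$$

Then $\|w\|_\infty\le L$ and $\|w\|_1\le\ell L$, so $\|w\|_2\le W$.

Let $f=(A^TA-I)u$, and let $\Lambda'$ index the $\ell$ entries of $f$ outside $\Lambda$ that are largest in magnitude. Then

$$|\langle f,w\rangle|\le L\|f_{\Lambda'}\|_1\le W\|f_{\Lambda'}\|_2,\qquad\|f_{\Lambda\cup\Lambda'}\|_2\le\delta_k\|u\|_2.$$

Since $\langle Au,Ah\rangle=\|u\|_2^2+\langle f,u\rangle+\langle f,w\rangle$, the Cauchy–Schwarz inequality gives

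$$\|u\|_2-\delta_k\sqrt{\|u\|_2^2+W^2}\le\sqrt2\,\|Ah\|_2.$$

As a function of $\|u\|_2$, the left side has slope at least $1-\delta_k$ and vanishes at $\delta_kW/\sqrt{1-\delta_k^2}$. Therefore

$$\|u\|_2\le\frac{\delta_k}{\sqrt{1-\delta_k^2}}\,W+C\|Ah\|_2.$$

The coefficient of $W$ is at most $(1+Cc)\sqrt{t-1}$, and $k-s\ge(t-1)s$. This proves (5). For (6), use $\|h\|_2\le\|u\|_2+W$ and $\|h\|_1\le\sqrt s\|u\|_2+\|h_{S^c}\|_1$. □

**Lemma 3.** *If $c$ is small enough in terms of $t$, then every $h$ satisfies*

$$N(h)\le C\big(\sigma_{2s}(h)_1/\sqrt s+\|Ah\|_2\big).$$

**Proof.** The identity $t^3-(t-1)(4-t)^2=(3t-4)^2>0$ shows that $(4/t-1)\delta<1$. By Lemma 1, there is $\eta>0$ depending only on $t$ such that, for small $c$, we have $\delta_\ell\le1-1/C$ with $\ell=\min(n,\lfloor(2+\eta)s\rfloor)$.

Let $u$ keep the $\ell$ largest entries of $h$, and let $w=h-u$. Then $\|w\|_1\le\sigma_{2s}(h)_1$ and $\|w\|_\infty\le\sigma_{2s}(h)_1/(\eta s)$. Hence $N(w)\le C\sigma_{2s}(h)_1/\sqrt s$. By (4),

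$$N(u)\le C\|Au\|_2\le C\big(\|Ah\|_2+N(w)\big).\qquad\square$$

Call a number $\rho$ *admissible* if $\max(c,s^{-1/2})\le\rho\le1$.

Cai and Zhang [2] test $A$ on averages of sparse vectors. The next lemma refines this idea by sampling the coordinates independently, with different probabilities for the lower and upper isometry inequalities. Terms with $p_j=u_j=0$, or with $p_j'=u_j'=0$, are read as zero.

**Lemma 4.** *Let $\rho$ be admissible and $B\ge1$. Let $u,u'\in\mathbb R^n$ and $p,p'\in[0,1]^n$ satisfy $\|A(u-u')\|_2\le\rho\sqrt s$ and*

$$\sum_jp_j,\ \sum_jp_j'\le k+B\rho s,\qquad\sum_j\frac{u_j^2}{p_j},\ \sum_j\frac{u_j'^2}{p_j'}\le Bs.$$

*Put*

$$Q_j=(\alpha_j-a)\frac{u_j^2}{p_j}+(b-\alpha_j)\frac{u_j'^2}{p_j'}-\alpha_j(u_j^2-u_j'^2).$$

*Then $\sum_jQ_j\ge-C_B\rho s$, where $C_B$ depends only on $t$ and $B$.*

**Proof.** Let $\chi_j$ be independent Bernoulli variables with means $p_j$. Put $v_j=u_j\chi_j/p_j$ and $Z=\sum_j\chi_j$. Then

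$$\mathbb E\|v\|_2^2=\sum_j\frac{u_j^2}{p_j},\qquad\mathbb E\|Av\|_2^2=\|Au\|_2^2+\sum_j\alpha_j\Big(\frac{u_j^2}{p_j}-u_j^2\Big).$$

By Lemma 1,

$$\big|\|Av\|_2^2-\|v\|_2^2\big|\le\big(\delta+c+2(Z-k)_+/k\big)\|v\|_2^2.$$

The variance of $Z$ is at most its mean, so

$$\mathbb E[(Z-k)_+\mid\chi_j=1]\le1+B\rho s+\sqrt{k+Bs}\le C_B\rho s.$$

It follows that $\mathbb E\|Av\|_2^2\ge a\,\mathbb E\|v\|_2^2-C_B\rho s$.

Define $v'$ from $u'$ and $p'$ in the same way. The same estimate gives $\mathbb E\|Av'\|_2^2\le b\,\mathbb E\|v'\|_2^2+C_B\rho s$. In particular $\|Au'\|_2^2\le C_Bs$, and hence $\|Au\|_2^2-\|Au'\|_2^2\le C_B\rho s$. Adding the inequalities for $v$ and $v'$ yields

$$\sum_jQ_j+\|Au\|_2^2-\|Au'\|_2^2\ge-C_B\rho s,$$

which proves the claim. □

## 3 Main result

The decoder uses a rational parameter $\tau\in(0,1/2)$ that depends only on $t$. For $\omega\in\{0,\pm1\}^n$, consider the convex program

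$$\min_z\ \|z\|_1-\tau\langle\omega,z\rangle\quad\text{subject to}\quad\|y-Az\|_2\le\epsilon. \tag{$P_\omega$}$$

Its objective is coercive. Exact solutions are not needed when $\epsilon>0$: we let $z^\omega$ be any vector with $\|y-Az^\omega\|_2\le2\epsilon$ whose objective exceeds the optimal value by at most $\epsilon$.

**The decoder.**

1. Compute $z^0$, that is, solve (1). For $\ell=1,\dots,n$, let $\Omega_\ell$ index the $\ell$ entries of $z^0$ that are largest in magnitude.
2. For each $\ell$, find a nonzero vector $g_\ell$ supported in $\Omega_\ell$ that minimizes $\|Ag\|_2^2/\|g\|_2^2$ among such vectors, up to an additive error $\tau$.
3. Compute $z^\omega$ for every $\omega$ in
$$\mathcal W=\{0\}\cup\{\pm e_j:j\in[n]\}\cup\{-\operatorname{sgn}(z^0_{\Omega_\ell}),\ \pm\operatorname{sgn}(g_\ell):\ell\in[n]\}.$$
4. Return the candidate $\hat x=z^\omega$ with the least $\sigma_s(z^\omega)_1$.

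**Theorem 1.** *For every $t>4/3$ there are constants $\tau,c_t,C_t>0$, depending only on $t$, with the following property. Let $s\ge1$, let $\lceil ts\rceil\le n$, and let $A\in\mathbb R^{m\times n}$ satisfy*

$$\delta_{\lceil ts\rceil}\le\sqrt{(t-1)/t}+c_t. \tag{7}$$

*Then for all $x\in\mathbb R^n$ and all $y$ with $\|y-Ax\|_2\le\epsilon$, the decoder returns $\hat x$ with*

$$\|\hat x-x\|_2+\frac{\|\hat x-x\|_1}{\sqrt s}\le C_t\Big(\frac{\sigma_s(x)_1}{\sqrt s}+\epsilon\Big). \tag{8}$$

The proof needs four more lemmas. Fix a set $S$ of size $s$ and a vector $\xi$ with entries $\pm1$ on $S$ and $0$ elsewhere. Put

$$\psi_j(u)=\min(|u|,1)\,(|u|-\gamma_j)^2.$$

The first lemma adds a remainder term to the null space inequality (5).

**Lemma 5.** *There is $\kappa>0$, depending only on $t$, with the following property. If $\rho$ is admissible, $\|h_{S^c}\|_1\le(1+\rho)s$ and $\|Ah\|_2\le\rho\sqrt s$, then*

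$$\|h_S\|_2^2+\kappa\sum_{j\notin S}\psi_j(h_j)\le s+C\rho s.$$

**Proof.** We apply Lemma 4 with $u-u'=h$.

If $j\in S$ or $|h_j|>\theta$, take

$$p_j=p_j'=1,\qquad u_j=\frac{bh_j}{2\delta},\qquad u_j'=\frac{ah_j}{2\delta}.$$

Then $Q_j=-au_j^2+bu_j'^2=-Kh_j^2$. When $|h_j|>\theta$, we also have $\psi_j(h_j)\le Ch_j^2$.

For every other $j$, take

$$p_j=p_j'=\frac{|h_j|}\theta,\qquad u_j=\frac{1+q_j}2h_j,\qquad u_j'=-\frac{1-q_j}2h_j,$$

with $q_j$ to be chosen. Then

$$\begin{aligned}Q_j&=\frac{\theta|h_j|}4\big[(\alpha_j-a)(1+q_j)^2+(b-\alpha_j)(1-q_j)^2\big]-\alpha_jq_jh_j^2\\&=K|h_j|(1+q_j^2)-\alpha_jq_j|h_j|(|h_j|-\gamma_j).\end{aligned}$$

The choice $q_j=\alpha_j(|h_j|-\gamma_j)/(2K)$ satisfies $|q_j|\le C$ and gives

$$Q_j=K|h_j|-\frac{\alpha_j^2}{4K}|h_j|(|h_j|-\gamma_j)^2.$$

Thus, for a suitable $\kappa$, we have $Q_j\le K\big(|h_j|-\kappa\psi_j(h_j)\big)$ for all $j\notin S$.

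It remains to check the hypotheses of Lemma 4. First,

$$\sum_jp_j\le s+\|h_{S^c}\|_1/\theta\le k+(t-1)\rho s.$$

Second, both $\sum_ju_j^2/p_j$ and $\sum_ju_j'^2/p_j'$ are at most $C(\|h\|_2^2+\|h_{S^c}\|_1)$, which is at most $Cs$ by (6). Lemma 4 now gives the result. □

The possible errors of (1), suitably normalized, will lie in the convex set

$$\mathcal K_\rho=\big\{h:\ \langle\xi,h\rangle=s,\ \ \|h_{S^c}\|_1\le(1+\rho)s,\ \ \|Ah\|_2\le\rho\sqrt s\big\}.$$

For admissible $\rho$, inequality (5) shows that

$$\langle\xi,h\rangle=s,\quad\|Ah\|_2\le\rho\sqrt s\quad\Longrightarrow\quad\|h_{S^c}\|_1\ge(1-C\rho)s. \tag{9}$$

Let $R=\{j\notin S:\alpha_j>1+\delta/4\}$ and $\gamma_0=\theta/9<1$. Since $\delta>1/2$, we have $\gamma_0\le\gamma_j\le\theta/2$ for $j\in R$.

**Lemma 6** (Rigidity). *Let $\rho$ be admissible. For each $h\in\mathcal K_\rho$ there are a set $T\subset R$ with $|T|\le Cs$ and a vector $h^*$ supported on $S\cup T$ such that $h^*_S=\xi$, $|h_j^*|=\gamma_j$ for $j\in T$, and*

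$$N(h-h^*)+\|Ah^*\|_2\le C\sqrt{\rho s},\qquad\big|\|h_T^*\|_1-s\big|\le C\sqrt\rho\,s. \tag{10}$$

*Moreover,*

$$\|h-h'\|_1\le C\sqrt\rho\,s\qquad\text{for all }h,h'\in\mathcal K_\rho. \tag{11}$$

We call $h^*$ a *model* of $h$.

**Proof.** Since $\|h_S\|_2^2=s+\|h_S-\xi\|_2^2$, Lemma 5 gives

$$\|h_S-\xi\|_2^2+\sum_{j\notin S}\psi_j(h_j)\le C\rho s. \tag{12}$$

*Short columns carry little mass.* Put

$$J=\{j\notin S\cup R:|h_j|\le3\theta/4\},\qquad H=\|h_J\|_1\le2s,\qquad f=\frac1{20t},\qquad f'=\frac{fH}{\theta s}.$$

Both $f$ and $f'$ are at most $1/10$. Take $u,u',p$ as in Lemma 5, but with every $q_j=0$. With $p'=p$ we would have

$$\sum_jQ_j\le K\big(\|h_{S^c}\|_1-\|h_S\|_2^2\big)\le K\rho s.$$

Instead, take $p_j'=(1+f)p_j$ on $J$, $p_j'=1-f'$ on $S$, and $p_j'=p_j$ elsewhere. Then $p'\in[0,1]^n$ and $\sum p_j'=\sum p_j$, so Lemma 4 still applies.

On $J$ we have $b-\alpha_j\ge3\delta/4$. The change on $J$ therefore lowers $\sum Q_j$ by at least

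$$\frac{3\delta}4\cdot\frac{\theta H}4\cdot\frac f{1+f}\ge\frac{\delta\theta fH}6.$$

Since $b\ge2\delta$, we have $a\le\delta\theta/2$. By (12), the change on $S$ raises $\sum Q_j$ by at most

$$(2\delta+c)\frac{a^2}{4\delta^2}\|h_S\|_2^2\,\frac{f'}{1-f'}\le\frac{\delta\theta fH}7+C\rho s.$$

Lemma 4 now forces $H\le C\rho s$.

*The model.* Let $T=\{j\in R:|h_j|>\gamma_j/2\}$, so that $|T|\le4s/\gamma_0$. Set $h_j^*=\gamma_j\operatorname{sgn}h_j$ on $T$. The coordinates outside $S$ are of three kinds.

- On $T$, we have $(h_j-h_j^*)^2\le C\psi_j(h_j)$.
- On $J$, we have $|h_j|+h_j^2\le C|h_j|$.
- Elsewhere, either $j\in R$ and $|h_j|\le\gamma_j/2$, or $|h_j|>3\theta/4$. In both cases $|h_j|+h_j^2\le C\psi_j(h_j)$.

By (12) and the bound on $H$, we get $\|h-h^*\|_2^2\le C\rho s$. Using Cauchy–Schwarz on $S\cup T$, we also get $\|h-h^*\|_1\le C\sqrt\rho\,s$. The rest of (10) follows from (4) and (9).

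*The diameter.* The vector $h''=(2h+h')/3$ lies in $\mathcal K_\rho$. By (10), the models of the three vectors satisfy

$$\big\|h''^*-(2h^*+h'^*)/3\big\|_1\le C\sqrt\rho\,s.$$

Models agree outside $R$, and at $j\in R$ they take values in $\{0,\pm\gamma_j\}$. If $h_j^*\ne h_j'^*$, then $(2h_j^*+h_j'^*)/3$ has distance at least $\gamma_j/3\ge|h_j^*-h_j'^*|/6$ from this set. Hence $\|h^*-h'^*\|_1\le C\sqrt\rho\,s$, and (11) follows. □

The next lemma shows that $A$ has only one nearly null direction on the support of a model.

**Lemma 7.** *There is $\lambda\in(0,1)$, depending only on $t$, with the following property. Let $\rho\le\lambda$ be admissible, let $h^*$ be a model of $h\in\mathcal K_\rho$, and let $|X|\le\lambda s$. If $g$ is supported in $S\cup T\cup X$ and $\langle g,\operatorname{sgn}h_T^*\rangle=0$, then $\|Ag\|_2\ge\lambda\|g\|_2$.*

**Proof.** We may take $X$ disjoint from $S\cup T$. Suppose that $\|g\|_2^2=s$ and $\|Ag\|_2<\lambda\sqrt s$. Let $M\ge1$ be a constant to be chosen. Since

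$$\int_0^\infty\sum_j(\eta|g_j|-\gamma_0)_+\,\frac{d\eta}{\eta^3}=\frac s{2\gamma_0},$$

there is $\eta\in[e^{-M},1]$ with

$$\sum_j(\eta|g_j|-\gamma_0)_+\le\frac{\eta^2s}{2\gamma_0M}.$$

Put $h^\pm=h^*\pm\eta g$. The orthogonality assumption cancels the linear term in $\|h_T^\pm\|_1$, so

$$\|h^\pm_{S^c}\|_1\le\|h_T^*\|_1+2\sum_{j\in T}(\eta|g_j|-\gamma_0)_++\sqrt{|X|s}.$$

By (10), both $h^+$ and $h^-$ satisfy the hypotheses of Lemma 5 with

$$\rho'=C_1\big(\sqrt\lambda+\eta^2/M\big)\ge\rho,$$

provided that $\rho'\le1$. Here $C_1$ does not depend on $M$ or $\lambda$. Adding the two conclusions gives

$$2\eta^2\|g_S\|_2^2+\kappa\sum_{j\in T\cup X}\big(\psi_j(h_j^+)+\psi_j(h_j^-)\big)\le C\rho's.$$

For $j\in T$, one of the numbers $|h_j^\pm|$ equals $\gamma_j+\eta|g_j|$, so the summand is at least $\gamma_0\eta^2g_j^2$. For $j\in X$, use $h_j^\pm=\pm\eta g_j$ and $\psi_j(u)\ge u^2/4-C$. Since $\|g\|_2^2=s$, we obtain

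$$\eta^2\le C_2\big(\sqrt\lambda+\eta^2/M\big),$$

with $C_2\ge\max(1,C_1)$ independent of $M$ and $\lambda$.

Take $M=2C_2$, and then $\lambda$ so small that $2C_2\sqrt\lambda<e^{-2M}$. With these choices $\rho'\le1$, and the last inequality gives $\eta^2<e^{-2M}$. This is a contradiction. □

We now show that the list $\mathcal W$ detects the error of (1).

**Lemma 8.** *There are $\beta,\rho_1>0$, depending only on $t$, with the following property. Let $\tau\le\beta$, and let $\rho\le\rho_1$ be admissible. Suppose that, for some $\nu>0$,*

$$h=(x-z^0)/\nu\in\mathcal K_\rho,\qquad\|x_{S^c}\|_1\le\nu\rho s.$$

*Then some $\omega\in\mathcal W$ satisfies $\langle\omega,h\rangle\ge\beta s/2$.*

**Proof.** Positive scaling of $z^0$ does not affect $\mathcal W$, so assume $\nu=1$. We choose $\beta\le\min(\lambda,1/2)$ small, and then $\rho_1$ small in terms of $\beta$.

Let $h^*$ be a model of $h$. By (10), $\|(z^0+h^*)_{S^c}\|_1\le C\sqrt\rho\,s$. Put

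$$X=\{j\notin S:|z_j^0+h_j^*|\ge\gamma_0/2\},\qquad\Omega=\{j:|z_j^0|>\gamma_0/2\}.$$

Then $|X|\le C\sqrt\rho\,s\le\beta s$ and

$$T\setminus X\subset\Omega\subset S\cup T\cup X.$$

On $T\setminus X$, the vectors $z^0$ and $h^*$ have opposite signs. By (10), $T\setminus X$ is nonempty. Thus $\Omega=\Omega_\ell$ for $\ell=|\Omega|\ge1$, however ties were broken.

*Case 1: $|S\setminus\Omega|\ge\beta s$.* For $\omega=-\operatorname{sgn}(z^0_\Omega)$, inequality (10) gives

$$\langle\omega,h^*\rangle\ge\|h_T^*\|_1-\theta|X|-|S\cap\Omega|\ge\beta s-C\sqrt\rho\,s.$$

*Case 2: $|S\setminus\Omega|<\beta s$.* The vector $h^*-h^*_\Omega$ has at most $2\beta s$ nonzero entries, each of magnitude at most $3/2$. By (4) and (10), $\|Ah_\Omega^*\|_2^2\le C\beta s$. Also $\|h_\Omega^*\|_2^2\ge s/2$.

Rescale $g=g_\ell$ so that $\|g\|_2^2=s$. Step 2 of the decoder and $\tau\le\beta$ give $\|Ag\|_2^2\le C\beta s$. Write

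$$g=\zeta h^*+g',\qquad\zeta=\frac{\langle g,\operatorname{sgn}h_T^*\rangle}{\|h_T^*\|_1}.$$

After changing the sign of $g$ if necessary, we have $0\le\zeta\le C$. Hence $\|Ag'\|_2^2\le C\beta s$. Lemma 7 applies to $g'$ and gives $\|g'\|_2^2\le C\beta s$. Since $\|h^*\|_2^2\le Cs$, it follows for small $\beta$ that $\zeta\ge1/C$.

If $j\in S\cup T$ and $\operatorname{sgn}g_j\ne\operatorname{sgn}h_j^*$, then $|g_j'|\ge\zeta\gamma_0$. There are therefore at most $C\beta s$ such indices. For $\omega=\operatorname{sgn}g$ and small $\beta$, we obtain

$$\langle\omega,h^*\rangle\ge\|h^*\|_1-C\beta s\ge s-C\beta s\ge\beta s.$$

In either case, replacing $h^*$ by $h$ costs at most $C\sqrt\rho\,s$. The claim follows for small $\rho_1$. □

**Proof of Theorem 1.** Let $S$ index the $s$ entries of $x$ that are largest in magnitude. Let $\xi$ be their sign vector, with either sign chosen at zero entries in $S$. Put

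$$\mathcal E=\sigma_s(x)_1/\sqrt s+\epsilon,\qquad d^\omega=x-z^\omega.$$

For every $d$,

$$\|x-d\|_1-\|x\|_1\ge\|d_{S^c}\|_1-\langle\xi,d\rangle-2\sigma_s(x)_1. \tag{13}$$

Since $x$ is feasible for $(P_\omega)$, it follows that

$$\|Ad^\omega\|_2\le3\epsilon,\qquad\|d^\omega_{S^c}\|_1\le\langle\xi-\tau\omega,d^\omega\rangle+2\sqrt s\,\mathcal E. \tag{14}$$

We have $|\langle\omega,d^\omega\rangle|\le\sqrt s\,N(d^\omega)$. For all sufficiently small $\tau$, this term can be absorbed in (6), which gives

$$N(d^\omega)\le C\big(\langle\xi,d^\omega\rangle_+/\sqrt s+\mathcal E\big). \tag{15}$$

We claim that

$$N(d^\omega)\le C\mathcal E\quad\text{for some }\omega\in\mathcal W. \tag{16}$$

To prove this we fix, in order, $\tau\le\beta$, then $\rho\le\min(\tau,\rho_1)$, and finally $c\le\rho$.

*Large sparsity: $s\ge\rho^{-2}$.* Here $\rho$ is admissible. If $\langle\xi,d^\omega\rangle\le3\sqrt s\,\mathcal E/\rho$ for some $\omega\in\mathcal W$, then (16) follows from (15). Suppose that there is no such $\omega$, and put

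$$\nu_\omega=\langle\xi,d^\omega\rangle/s>0,\qquad h^\omega=d^\omega/\nu_\omega.$$

Then $\langle\xi,h^\omega\rangle=s$ and $\mathcal E/\nu_\omega\le\rho\sqrt s/3$. By (14) and (15),

$$\|Ah^\omega\|_2\le\rho\sqrt s,\qquad\|h^\omega\|_1\le Cs,\qquad\|h^\omega_{S^c}\|_1\le(1+\rho)s-\tau\langle\omega,h^\omega\rangle. \tag{17}$$

In particular, $h^0\in\mathcal K_\rho$ and $\|x_{S^c}\|_1\le\nu_0\rho s$. Lemma 8 provides $\omega\in\mathcal W$ with $\langle\omega,h^0\rangle\ge\beta s/2$.

By (17), both $h^0$ and $h^\omega$ lie in $\mathcal K_{C\tau}$. Hence (11) gives $\|h^\omega-h^0\|_1\le C\sqrt\tau\,s$. Fix $\tau$ so small that this is at most $\beta s/4$. Then $\langle\omega,h^\omega\rangle\ge\beta s/4$, and (9) and (17) yield

$$(1-C\rho)s\le\|h^\omega_{S^c}\|_1\le(1+\rho-\beta\tau/4)s.$$

Fix $\rho$ small enough in terms of $\beta\tau$ to make this impossible. This proves (16) for large sparsity.

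*Small sparsity: $s<\rho^{-2}$.* Take $\omega=\xi_je_j$ for any $j\in S$. The vector $\xi-\tau\omega$ is supported in $S$, and

$$\|\xi-\tau\omega\|_2^2\le s-\tau\le(1-\tau\rho^2)s.$$

By (14) and (5),

$$\|d^\omega_{S^c}\|_1\le(1+Cc)\sqrt{1-\tau\rho^2}\,\|d^\omega_{S^c}\|_1+C\sqrt s\,\mathcal E.$$

Fix $c=c_t$ so small that the coefficient of $\|d^\omega_{S^c}\|_1$ on the right is below $1$ and Lemma 3 applies. Then (6) gives (16).

*Selection.* For the $\omega$ in (16), Step 4 gives

$$\sigma_s(\hat x)_1\le\sigma_s(z^\omega)_1\le\sigma_s(x)_1+\|d^\omega\|_1\le C\sqrt s\,\mathcal E.$$

Thus $\sigma_{2s}(x-\hat x)_1\le C\sqrt s\,\mathcal E$. Also $\|A(x-\hat x)\|_2\le3\epsilon$. Lemma 3 now gives (8). □

The noiseless case is an immediate consequence.

**Theorem 2.** *Fix $t>4/3$. There is a deterministic polynomial-time algorithm that, given $s$, a rational matrix $A$ satisfying (7), and a rational vector $y=Ax$ with $x$ being $s$-sparse, returns $x$. In particular, this holds under $\delta_{2s}\le1/\sqrt2+c_2$, where $c_2>0$ is an absolute constant.*

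**Proof.** With $\epsilon=0$, the decoder solves at most $5n+1$ linear programs and finds $n$ approximate least eigenvectors to a fixed additive accuracy. All of this takes time polynomial in the input length. By (8), $\hat x=x$. □

Theorem 1 makes no assumption on the column norms. In the setting of [11] the columns have unit norm. In that case, Lemma 6 shows that the models (1) and (2) themselves pass the Cai–Zhang bound when $s$ is large.

**Theorem 3.** *For every $t>4/3$ there are $c_t',s_t,C_t'>0$ with the following property. Suppose that $s\ge s_t$, all columns of $A$ have unit norm, and $\delta_{\lceil ts\rceil}\le\sqrt{(t-1)/t}+c_t'$. If $\|y-Ax\|_2\le\epsilon$, then every minimizer $\hat x$ of (1) or (2) satisfies (8) with constant $C_t'$.*

**Proof.** Take $c_t'=\rho$ and $s_t=\rho^{-2}$, with $\rho$ small. Define $S,\xi,\mathcal E$ as above, and let $d=x-\hat x$. For either model,

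$$\|\hat x\|_1-\|x\|_1\le\|d\|_2\le\rho\sqrt s\,N(d).$$

By (13),

$$\|d_{S^c}\|_1\le\langle\xi,d\rangle+\rho\sqrt s\,N(d)+2\sqrt s\,\mathcal E.$$

Hence $d$ satisfies (15). If $\langle\xi,d\rangle\le3\sqrt s\,\mathcal E/\rho$, we are done. Otherwise, $sd/\langle\xi,d\rangle$ lies in $\mathcal K_{C\rho}$. But every $\alpha_j$ equals $1$, so $R$ and $T$ are empty. For small $\rho$, this contradicts the second inequality in (10). □

Finally, neither (1) nor (2) can replace the decoder in Theorem 1, and the restriction on $t$ cannot be dropped. The matrices below are essentially those of [1, 2, 5].

**Theorem 4.** *(i) Let $t>4/3$ and $c>0$. For all large $s$, there are a matrix with $\delta_{\lceil ts\rceil}\le\sqrt{(t-1)/t}+c$ and an $s$-sparse $x$ that minimizes neither (1) nor (2) for $y=Ax$ and $\epsilon=0$.*

*(ii) Let $0<t\le4/3$, and let $ts$ be an integer. There is a matrix with $\delta_{ts}\le t/(4-t)$ for which no decoder recovers all $s$-sparse vectors.*

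**Proof.** For $h\ne0$ and $b>0$, let $A$ be $\sqrt b$ times a matrix whose rows form an orthonormal basis of $h^\perp$. On $k$-sparse unit vectors $v$,

$$b\Big(1-\frac{\|h_\Lambda\|_2^2}{\|h\|_2^2}\Big)\le\|Av\|_2^2\le b, \tag{18}$$

where $\Lambda$ indexes the $k$ entries of $h$ that are largest in magnitude.

(i) Use $\delta,a,b$ from Section 2, and let $L=\lceil s\delta/a\rceil$. Let $h$ consist of $s-1$ ones, one zero, and $L$ entries equal to $(s-2)/L$. As $s\to\infty$, these last entries tend to $\gamma=a/\delta<1$. For $k=\lceil ts\rceil$, the lower bound in (18) tends to

$$b\,\frac{\gamma-(t-1)\gamma^2}{1+\gamma}=a.$$

This gives the required restricted isometry constant.

Let $x$ consist of $s-1$ ones, one entry $M$, and $L$ zeros. Then $A(x-h)=Ax$ and $\|x-h\|_1=\|x\|_1-1$. Moreover, $\|x-h\|_2-\|x\|_2\to0$ as $M\to\infty$. For large $M$, the vector $x-h$ has a smaller objective than $x$ in both models.

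(ii) Let $h$ consist of $2s$ ones, and take $b=4/(4-t)$. The bounds in (18) become $1\mp t/(4-t)$. The null vector $h$ is the difference of two distinct $s$-sparse vectors, which therefore have the same measurements. □

Part (i) is consistent with Theorem 3. Its columns have squared norms close to $1+\delta$, and normalizing them moves the restricted isometry constant out of the range of that theorem.

## 4 Conclusion

For $t\le4/3$, the sharp restricted isometry bound of $\ell_1$-minimization is also the limit for all decoders. For every $t>4/3$, we have shown that a polynomial-time decoder passes it by a positive amount, uniformly over real matrices and sparsity levels, with the usual stability estimate. The improvement supplied by our proof is very small. The largest value of $\delta_{2s}$ that permits polynomial-time recovery is not determined here, but it is strictly greater than $1/\sqrt2$.
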